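# Understanding the Limits of Lipschitz GANs: Local Minima Can Drop None, Half, or Almost All of the Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how much of the data a Lipschitz GAN can miss at a local minimum, when the discriminator is exactly optimal and the generator has unlimited capacity. Zhou et al. (2018) showed that penalizing the Lipschitz constant makes the discriminator's gradient point to real samples, and argued that this ensures convergence. We construct mode-dropping local minima for every objective in their family and every penalty weight, and we prove matching guarantees. The answer depends on the Hölder norm $C^s$ in which changes of the generator are measured. For Wasserstein distance, the supremum of the dropped mass is exactly $0$ for $s<1$, $1/2$ for $1\le s<2$, and $1$ for $s\ge2$. In the middle range every local minimum satisfies $P_g\le 2P_r$, while strictly convex objectives can drop more than half. For every objective and every $s$, a local minimum generates no samples outside the support of the data.

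## 1 Introduction

Generative Adversarial Networks (GANs) train a generator through the gradient of a discriminator (Goodfellow et al., 2014). Zhou et al. (2018; 2019) identified a family of objectives, containing Wasserstein distance (Arjovsky et al., 2017), for which a Lipschitz penalty makes this gradient informative. When the generated distribution $P_g$ and the real distribution $P_r$ have disjoint supports, the gradient at a generated sample points to a real sample wherever it exists. Moreover, $P_g=P_r$ is the only Nash equilibrium.

It is natural to ask how far these statements can be strengthened. The best outcome would be that the generator's loss has no bad local minimum. In this paper, we show that this fails, and we find the guarantees that hold in its place.

In Section 2, we define the loss and its local minima. In Section 3, we construct local minima that miss entire modes. In the simplest one, the optimal discriminator is linear and its gradient points to the missing mode, yet a small step along that gradient increases the loss.

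In Section 4, we prove that the constructions are **optimal**, using bounds that hold for arbitrary compactly supported data in every dimension. Table 1 summarizes the results. Finally, in Section 5, we show that widening the generator does not remove these local minima, but a spare latent dimension does.

**Table 1:** Supremum of the real mass dropped at a local minimum. Smoothness of the discriminator is not assumed.

| Norm on perturbations | Guarantee, Wasserstein | Dropped mass, Wasserstein | Dropped mass, strictly convex objectives |
|---|---|---|---|
| $C^s$, $0\le s<1$ | $P_g=P_r$ | $0$ | $0$ |
| $C^s$, $1\le s<2$ | $P_g\le2P_r$ | $1/2$ | more than $1/2$ |
| $C^s$, $s\ge2$ | $\operatorname{supp}P_g\subseteq\operatorname{supp}P_r$ | $1$ | $1$ |

## 2 The Generator's Loss under the Optimal Discriminator

Let the latent distribution $P_z$ have a density on $\mathbb R^m$, and let $P_r$ have compact support in $\mathbb R^n$. A *generator* is a bounded $C^2$ map $g:U\to\mathbb R^n$, where $U$ is open and $P_z(U)=1$. This covers smooth networks and ReLU networks with bounded output. We write $P_g=g_\#P_z$, and denote the two supports by $\bar P_g$ and $\bar P_r$.

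Let $k(f)$ be the Euclidean Lipschitz constant of $f$, and fix $\lambda>0$. For any bounded measurable $g$, the minimax loss is

$$
V(g)=-\min_f\big[J_D(f,g)+\lambda k(f)^2\big],\qquad J_D(f,g)=\mathbb E_{z\sim P_z}\phi(f(g(z)))+\mathbb E_{y\sim P_r}\varphi(f(y)).
$$

We denote a minimizer by $f^*$. The functions $\phi,\varphi\in C^2(\mathbb R)$ satisfy the conditions of Zhou et al. (2018):

$$
\phi'>0,\quad \varphi'<0,\quad \phi''\ge0,\quad\varphi''\ge0,\quad \phi'(a)+\varphi'(a)=0\ \text{ for some }a. \tag{1}
$$

After shifting and rescaling, we may assume $a=0$, $\phi(0)=\varphi(0)=0$ and $\phi'(0)=1$. We put

$$\alpha=\phi',\qquad \beta=-\varphi'.$$

Both are positive and equal $1$ at $0$. The function $\alpha$ is nondecreasing and $\beta$ is nonincreasing. The Wasserstein objective is the case $\alpha=\beta=1$. There $V=W_1(P_g,P_r)^2/(4\lambda)$, so our results also apply to $W_1$ itself.

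We always have $0\le V\le W_1^2/(4\lambda)$, and $V(g)=0$ only if $P_g=P_r$. The infimum of $V$ over smooth generators is $0$ (Appendix A).

For $s\ge0$, let $\|h\|_{C^s}$ be the usual Hölder norm on $\mathbb R^m$. For integer $s$, it is the supremum norm of the derivatives of order at most $s$.

**Definition.** A generator $g$ is a *$C^s$-local minimum* if there is $\eta>0$ such that $V(g+h)\ge V(g)$ whenever $\|h\|_{C^s}\le\eta$. It is *strict* if, in addition, equality forces $P_{g+h}=P_g$. Its *dropped mass* is

$$\operatorname{drop}(g)=P_r(\mathbb R^n\setminus\bar P_g).$$

A $C^s$-local minimum is also a $C^{s'}$-local minimum for every $s'>s$. To compare objectives, we use the ratio

$$\Lambda=\frac{\max_{\bar P_r}\beta(f^*)}{\min_{\bar P_r}\beta(f^*)}\ge1,$$

which equals $1$ for Wasserstein distance.

## 3 Lipschitz-Continuity Does Not Remove Mode Collapse

### 3.1 The main result

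**Theorem 1.** *Fix an objective satisfying (1), $\lambda>0$, and $1\le m<n$. Let $P_z$ be uniform on $Q=(0,1)^m$, and let $g_0(z)=(z,0)\in\mathbb R^n$.*

*(a) For every $p\in(0,1/2)$, there is a $P_r$ for which $g_0$ is a strict $C^1$-local minimum.*

*(b) For every $p\in(0,1)$, there is a $P_r$ for which $g_0$ is a strict $C^2$-local minimum.*

*In both cases,*

$$\frac{\operatorname{drop}(g_0)}{1-\operatorname{drop}(g_0)}=\Lambda\,\frac p{1-p},\qquad\text{and hence}\quad \operatorname{drop}(g_0)\ge p. \tag{2}$$

In the plane, the data in (a) lie on two parallel segments, and the generator covers only the lower one. The data in (b) lie on three parallel segments, and the generator covers only the middle one. In both cases the missing data are at distance $1$ from $\bar P_g$, so $W_1(P_g,P_r)\ge p$. The proof is in Appendix B.

### 3.2 A gradient that points to real samples need not be a descent direction

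In case (a), one optimal discriminator is an increasing affine function of the height $x_{m+1}$. At each generated sample below the missing mode, its gradient points straight at a real sample. This is the behavior that Zhou et al. (2018) ask for.

Nevertheless, a small translation of the generator along this gradient strictly increases $V$. The step approaches the missing mode, but it leaves the mode that is already covered. The current discriminator registers only the first effect, while the re-optimized one registers both. Thus uniqueness of the Nash equilibrium, which our example does not contradict, does not exclude bad local minima.

### 3.3 Strictly convex objectives can drop more

**Proposition 1.** *Consider the examples of Theorem 1(a).*

*(a) If $\varphi$ is strictly convex, then for every $\lambda>0$ some of them have $\operatorname{drop}(g_0)>1/2$.*

*(b) If $\alpha(-\infty)=\beta(+\infty)=0$, then for fixed $p$ we have $\operatorname{drop}(g_0)\to1$ as $\lambda\to0$.*

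Both parts apply to the objectives $-\log\sigma(-x)$, $x+\sqrt{x^2+1}$ and $\exp(x)$ studied by Zhou et al. (2018), where $\sigma$ is the sigmoid. These objectives give little weight to real samples that are easily recognized, and a missing mode consists of such samples. For $\exp(x)$ with $\lambda=0.05$, a strict $C^1$-local minimum can drop over $90\%$ of the data (Appendix B.4).

## 4 The Best Possible Guarantees

### 4.1 What every local minimum satisfies

**Theorem 2.** *Let $g$ be a $C^s$-local minimum, for any $P_z$, $P_r$, objective and $\lambda$ as in Section 2.*

*(a) If $s<1$, then $P_g=P_r$.*

*(b) If $s<2$, then $\alpha(f^*)P_g\le2\,\beta(f^*)P_r$ as measures, and $\operatorname{drop}(g)\le\Lambda/(1+\Lambda)$.*

*(c) For every $s$, we have $\bar P_g\subseteq\bar P_r$.*

For Wasserstein distance, part (b) says that $P_g\le2P_r$. In other words, a local minimum of a transport distance is within total variation $1/2$ of the data. Letting $p\uparrow1/2$ in (2) shows that the factor $2$ is optimal for every objective and every $\lambda$.

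Part (c) supports the conclusion of Zhou et al. (2018) in the disjoint case: such a generator is never a local minimum. It also covers generators at whose samples $f^*$ has no gradient. The proof is in Appendix C.

Combining Theorems 1 and 2 gives the exact answer for Wasserstein distance.

**Corollary 1.** *Let $1\le m<n$ and let $P_z$ be uniform on $Q$. For the Wasserstein objective, the supremum of $\operatorname{drop}(g)$ over all $P_r$ and all $C^s$-local minima is*

$$\begin{cases}0,&0\le s<1,\\ 1/2,&1\le s<2,\\ 1,&s\ge2.\end{cases}$$

### 4.2 Why the thresholds are one and two

The following picture guides the proofs. An optimal transport plan may split a generated sample, leaving part of its mass in place and sending the rest to distant targets. The generator cannot split a sample. It can, however, move neighboring samples differently after they have exchanged targets.

A bump of width $\ell$ and height $\varepsilon$ is small in $C^s$ when $\varepsilon\ll\ell^s$. It gains order $\varepsilon$ per unit mass. Exchanging arbitrary targets across the bump costs order $\ell$, which is affordable for $s<1$. Exchanging only distant targets costs order $\ell^2$, which is affordable for $s<2$.

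Between these exponents, the generator can sort the distant targets by direction, but it must carry the stationary mass along. It profits when more than half of the mass wants to move. For $s\ge2$, sorting is too expensive, and pulls in opposite directions cancel.

## 5 Extended Discussions

### 5.1 Widening the generator does not help

For a network with smooth activations, a small change of parameters is a $C^2$-small change of the generator on bounded sets. Hence, in Theorem 1(b), every parameter vector that represents $g_0$ is a local minimum in parameter space, whatever the width and depth. For instance, swish satisfies $\operatorname{sw}(t)-\operatorname{sw}(-t)=t$. Every swish network with a linear output layer and hidden widths at least $2m$ therefore has such a local minimum.

### 5.2 A spare latent dimension does help

The data in Theorem 1 have the same dimension as the latent space. They cannot have smaller dimension.

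**Theorem 3.** *Suppose that $\bar P_r$ has zero $m$-dimensional Hausdorff measure and that $Dg$ has locally constant rank on $U$. If $g$ is a $C^s$-local minimum for some $s$, then $P_g=P_r$.*

The rank condition holds for piecewise analytic networks after a closed null set is removed from $U$. The theorem includes finite training sets, so the obstruction in Theorem 1 concerns population distributions. The proof is in Appendix D.

## 6 Conclusion

We have shown that an optimal Lipschitz discriminator forces every local minimum onto the support of the data, but does not force it to cover that support. For Wasserstein distance, the mass that can be lost jumps from none to half at $C^1$, and from half to almost all at $C^2$. No objective in the family of Zhou et al. (2018) improves these values, and the strictly convex ones worsen the middle value.

**Remark 1:** Our statements concern the landscape of the minimax loss. We make no claim about how often a particular training algorithm reaches these minima, or whether finite or noisy steps leave them.

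**Remark 2:** The two directions depend differently on capacity. The examples persist in any smaller generator class containing $g_0$, whereas Theorems 2 and 3 require that smooth local perturbations be available.

## 7 Related Work

Gulrajani et al. (2017) described the gradient of the optimal Wasserstein discriminator, and Zhou et al. (2018; 2019) extended the description to the family (1). Our proof of Theorem 1 uses the compact dual form emphasized by Zhou et al., in which constraints are checked only between real and generated samples. Lemma 1 is a version of the known duality for Lipschitz-regularized divergences (Farnia & Tse, 2018; Birrell et al., 2022).

Sun et al. (2020) found mode-collapsed local minima for finitely many generated points and an unconstrained discriminator. They left the Lipschitz-constrained landscape for future work. Bottou et al. (2017) proved approximate global guarantees for $W_1$ from the geometry of the model family. No et al. (2021) excluded spurious stationary points for an infinitely wide generator against a finite-width two-layer discriminator. Theorem 1 shows that unlimited width is not enough against the exact Lipschitz discriminator.

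The closest precedents for Theorem 2(c) concern other losses. Duchamp & Stuetzle (1996) showed that planar principal curves are saddle points. Vauthier et al. (2025) proved instability of planar sliced-Wasserstein critical points that contain a segment. The idea of destabilizing a low-dimensional configuration by fine perturbations comes from this line of work.

The dependence of local minimality on the norm parallels the classical distinction between weak and strong minima in the calculus of variations. The constant $1/2$ echoes the breakdown point of the geometric median (Lopuhaä & Rousseeuw, 1991), and Stanczuk et al. (2021) connected geometric medians with minibatch Wasserstein losses. To our knowledge, the bound $P_g\le2P_r$, the two thresholds and the matching examples are new.

## Appendix A: Reduction to a Weighted Wasserstein Distance

We use Kantorovich–Rubinstein duality (Villani, 2009). For compactly supported measures $\mu,\nu$ of equal mass, the minimal transport cost $W_1(\mu,\nu)$ equals $\max_{k(F)\le1}\int F\,d(\nu-\mu)$, and both optima are attained.

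Given $g$ and a Lipschitz function $f^*$, put $k=k(f^*)$ and

$$\gamma=\alpha(f^*\circ g)P_z,\qquad \nu=\beta(f^*)P_r,\qquad L(f)=\int f\,d\nu-\int f\circ g\,d\gamma.$$

When $\gamma$ and $\nu$ have equal mass, let $W(g')=W_1(g'_\#\gamma,\nu)$. The weights stay fixed as $g'$ varies.

**Lemma 1.** *An optimal discriminator exists. A function $f^*$ is optimal if and only if*

$$\gamma(\mathbb R^m)=\nu(\mathbb R^n),\qquad W(g)=2\lambda k,\qquad L(f^*)=kW(g). \tag{3}$$

*In that case, every bounded measurable $g'$ satisfies*

$$V(g')-V(g)\le\frac{W(g')^2-W(g)^2}{4\lambda}. \tag{4}$$

*Proof.* (i) Existence. Since $\phi(t)\ge t$ and $\varphi(t)\ge-t$,

$$J_D(f,g)+\lambda k(f)^2\ge-k(f)W_1(P_g,P_r)+\lambda k(f)^2. \tag{5}$$

So $k(f)$ is bounded along a minimizing sequence. Fix a closed ball containing both supports. If $f>0$ on this ball, subtracting its minimum there does not increase $J_D$, because $\alpha\ge1\ge\beta$ on $[0,\infty)$. The case $f<0$ is symmetric. We may thus assume that each $f$ vanishes somewhere in the ball, and Arzelà–Ascoli gives a minimizer.

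(ii) Necessity. Differentiating along constant shifts of $f^*$ gives equality of the masses. Differentiating along the segment from $f^*$ to any $f$, and using the convexity of $k(\cdot)^2$, shows that $f^*$ maximizes $L(f)-\lambda k(f)^2$. By duality,

$$\frac{W(g)^2}{4\lambda}=L(f^*)-\lambda k^2\le kW(g)-\lambda k^2\le\frac{W(g)^2}{4\lambda}.$$

This gives (3).

(iii) Sufficiency and (4). Assume (3). The tangent inequalities for $\phi$ and $\varphi$ give, for all $f$ and $g'$,

$$
\begin{aligned}
J_D(f,g')&\ge J_D(f^*,g)+\int(f\circ g'-f^*\circ g)\,d\gamma-\int(f-f^*)\,d\nu\\
&\ge J_D(f^*,g)+2\lambda k^2-k(f)W(g').
\end{aligned}
$$

Hence

$$J_D(f,g')+\lambda k(f)^2\ge J_D(f^*,g)+\lambda k^2+\frac{W(g)^2-W(g')^2}{4\lambda}.$$

Taking $g'=g$ proves optimality, and general $g'$ gives (4). ∎

We record three consequences.

- If $W(g)=0$, then $f^*$ is constant and $g_\#\gamma=\nu$, so $P_g=P_r$.
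- Testing with $f=0$ gives $V\ge0$. If $V(g)=0$, then $f=0$ is optimal, so $P_g=P_r$.
- By (5), $V\le W_1^2/(4\lambda)$. Since $P_z$ has no atoms, some bounded Borel map pushes it to $P_r$. Approximating this map in $L^1(P_z)$ shows that $\inf V=0$ over smooth generators.

## Appendix B: Proof of Theorem 1 and Proposition 1

### B.1 The construction

Identify $\mathbb R^m$ with the first $m$ coordinates of $\mathbb R^n$, and let $e=e_{m+1}$. Choose a closed cube $K\subset Q$ and $w\in(0,1)$ with $w|K|=p$. In case (a), choose them with $w<1/2$. Put $\omega=w\mathbf 1_K$.

Let $\nu_0$ have density $1-\omega$ on $Q$. In case (a), let $\nu_1$ be the translate of $\omega\,dx$ by $e$. In case (b), let $\nu_1$ be the average of its translates by $e$ and $-e$. Then $\hat\nu=\nu_0+\nu_1$ is a probability measure whose projection onto $\mathbb R^m$ is $P_{g_0}$.

We need levels $t_0\le0\le t_1$ such that

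$$k:=t_1-t_0=\frac{p\,\alpha(t_0)}{2\lambda},\qquad \alpha(t_0)\Big[\frac{1-p}{\beta(t_0)}+\frac p{\beta(t_1)}\Big]=1. \tag{6}$$

The first equation makes $t_1$ a continuous increasing function of $t_0$. It is positive at $t_0=0$ and vanishes at some $t_0=\tau<0$. The left side of the second equation is at most $1$ at $t_0=\tau$ and at least $1$ at $t_0=0$. So a solution exists in between. Define

$$P_r=\frac{\alpha(t_0)}{\beta(t_0)}\,\nu_0+\frac{\alpha(t_0)}{\beta(t_1)}\,\nu_1.$$

Let $f_0(x)=t_0+k\,x\cdot e$ in case (a), and $f_0(x)=t_0+k|x\cdot e|$ in case (b). The associated weighted measures are $\gamma=\alpha(t_0)P_z$ and $\nu=\alpha(t_0)\hat\nu$. Vertical transport costs $p\alpha(t_0)=2\lambda k$, and $f_0$ increases at slope $k$ along it. Thus this transport is optimal, (3) holds, and $f_0$ is an optimal discriminator for $g_0$.

Finally, $\operatorname{drop}(g_0)=p\alpha(t_0)/\beta(t_1)$ and $\Lambda=\beta(t_0)/\beta(t_1)$. Together with (6), this gives (2).

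### B.2 A discriminator for each nearby generator

Let $g=g_0+h$ with $\|h\|_{C^s}\le\eta$, where $s=1$ in case (a) and $s=2$ in case (b). Below, $\eta$ is sufficiently small, and constants depend only on the construction.

Let $T(z)$ be the projection of $z+h(z)$ onto $\mathbb R^m$. This is a $C^s$ diffeomorphism of $\mathbb R^m$, and $T_\#P_z$ has density $\mu=1+O(\eta)$ on $T(Q)$. For $x\in T(Q)$, write

$$X(x)=g(T^{-1}x),\qquad a(x)=X(x)\cdot e.$$

Fix $d_0\in(0,1]$ and a cutoff $\zeta\in C_c^\infty(Q;[0,1])$ equal to $1$ within distance $d_0$ of $K$. Its support lies in $T(Q)$. Let $b=\zeta a$, extended by zero. Then $\|b\|_{C^s}=O(\eta)$, and $|b|\le|a|\le\eta$ on $T(Q)$.

Fix $c\in(0,1)$, with $(1-w)c>w$ in case (a). Define $G$ on $T(Q)$ and $R$ on $\bar P_r$ as follows.

| Case | $G(x)$ | $R(x')$ for $x'\in\bar Q$ | $R$ on the missing modes, $x'\in K$ |
|---|---|---|---|
| (a) | $b(x)$ | $b(x')+c\lvert b(x')\rvert$ | $R(x'+e)=1$ |
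| (b) | $2\lvert\nabla b(x)\rvert^2$ | $c\lvert b(x')\rvert$ | $R(x'\pm e)=1\mp b(x')$ |

We claim that

$$R(y)-G(x)\le|y-X(x)|\qquad\text{for all }y\in\bar P_r,\ x\in T(Q). \tag{7}$$

Let $x'$ be the projection of $y$, and put $d=|x-x'|$.

(i) Suppose $y=x'$. The left side of (7) is at most $c|b(x)|+O(\eta)d$. The right side is at least

$$\sqrt{b(x)^2+d^2}\ge c|b(x)|+\sqrt{1-c^2}\,d.$$

(ii) Suppose $y=x'\pm e$ and $d>d_0$. The left side is $1+O(\eta)$. The right side is at least $\sqrt{d_0^2+(1-\eta)^2}$, which is strictly larger.

(iii) Suppose $y=x'\pm e$ and $d\le d_0$. Then $a(x)=b(x)$, so

$$|y-X(x)|\ge\sqrt{d^2+(1\mp b(x))^2}\ge1\mp b(x)+d^2/4.$$

This settles case (a). Case (b) follows from

$$|b(x')-b(x)|\le|\nabla b(x)|\,d+O(\eta)d^2\le2|\nabla b(x)|^2+d^2/4.$$

This proves (7). Now define

$$f(x)=t_0+k\max_{y\in\bar P_r}\big[R(y)-|y-x|\big],\qquad x\in\mathbb R^n.$$

This function is $k$-Lipschitz. It satisfies $f\ge t_0+kR$ on $\bar P_r$, and $f\circ X\le t_0+kG$ by (7).

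### B.3 The loss increases

Let $R_0$ equal $0$ on $\bar Q$ and $1$ on the missing modes. Monotonicity of $\phi$ and $\varphi$, followed by Taylor expansion, gives

$$
\begin{aligned}
J_D(f,g)&\le\int\phi(t_0+kG)\,\mu\,dx+\int\varphi(t_0+kR)\,dP_r\\
&\le J_D(f_0,g_0)-k\alpha(t_0)\,\Gamma+C\int(G^2+b^2)\,dx,
\end{aligned} \tag{8}
$$

where $\Gamma=\int(R-R_0)\,d\hat\nu-\int G\mu\,dx$.

In case (a),

$$\Gamma=\int\big[(1-\omega)c|b|-\omega b+(1-\mu)b\big]dx\ge\big[(1-w)c-w-O(\eta)\big]\int|b|\,dx.$$

In case (b), the contributions of the two missing modes cancel. Integration by parts gives

$$\int|\nabla b|^2dx=-\int b\,\Delta b\,dx=O(\eta)\int|b|\,dx,$$

so $\Gamma\ge[(1-w)c-O(\eta)]\int|b|\,dx$.

In both cases the last term of (8) is $O(\eta)\int|b|\,dx$. Therefore, for some $c'>0$,

$$V(g)\ge-J_D(f,g)-\lambda k^2\ge V(g_0)+c'\int|b|\,dx.$$

It remains to prove strictness. Suppose $V(g)=V(g_0)$. Then $b=0$, $G=0$ and $R=R_0$, and equality holds in (8) and in the last display. Hence $f$ is optimal for $g$ and $k(f)=k$. By strict monotonicity of $\phi$ and $\varphi$, we have $f=t_0$ almost surely under $P_g$, and $f=t_0+kR_0$ almost surely under $P_r$.

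By (3), an optimal coupling $(X,y)$ of $P_g$ and $\hat\nu$ satisfies $|y-X|=R_0(y)$ almost surely. If $y\in\bar Q$, then $X=y$. If $y=x'\pm e$, then (ii) forces $d\le d_0$. There $a=b=0$, so $1=|y-X|^2=1+|X-x'|^2$. In both cases $X$ is the projection of $y$, and hence $P_g=P_{g_0}$. ∎

### B.4 Proof of Proposition 1

(a) Fix $\lambda$ and let $p\in[1/4,1/2)$. By (6), $|t_0|,|t_1|\le k\le1/(4\lambda)$, and therefore $k\ge\alpha(-1/(4\lambda))/(8\lambda)$. Since $\beta$ is continuous and strictly decreasing, $\Lambda$ stays bounded away from $1$. Now let $p\uparrow1/2$ in (2).

(b) Suppose $t_0$ stays bounded along a sequence $\lambda\to0$. Then $t_1\to\infty$ by (6), so $\operatorname{drop}(g_0)=p\alpha(t_0)/\beta(t_1)\to\infty$, which is impossible. Thus $t_0\to-\infty$, and

$$1-\operatorname{drop}(g_0)=(1-p)\frac{\alpha(t_0)}{\beta(t_0)}\le\alpha(t_0)\to0.\qquad∎$$

For the exponential objective, $\Lambda=\exp(k)$, and (6) becomes $\lambda=p/\big(2k\sqrt{1-p+p\exp(k)}\big)$. The right side decreases in $k$, and it exceeds $0.05$ at $p=1/2$, $k=\log9$. Thus $\lambda=0.05$ gives $\operatorname{drop}(g_0)>0.9$ for $p$ close to $1/2$.

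## Appendix C: Proof of Theorem 2

By (4), $g$ is also a $C^s$-local minimum of $W$. In each part, we assume that the conclusion fails and find an arbitrarily small smooth $h$ with $W(g+h)<W(g)$.

### C.1 Exchanging distant targets has quadratic cost

Let $\rho$ be the density of $\gamma$. Let $\pi=\rho(z)\,dz\,\pi_z(dy)$ be an optimal coupling of $\gamma$ and $\nu$ for the cost $|y-g(z)|$, and let $F$ be an optimal $1$-Lipschitz potential. Define the *slack*

$$S(z,y)=|y-g(z)|-F(y)+F(g(z))\ge0.$$

After discarding a $\gamma$-null set of points $z$, we have $\rho(z)>0$, and $S(z,\cdot)=0$ almost surely under $\pi_z$. Define the moving fraction and the direction of motion by

$$w(z)=\pi_z\{y\ne g(z)\},\qquad u(z,y)=\frac{y-g(z)}{|y-g(z)|}.$$

For any coupling $\pi'$ of $\gamma$ and $\nu$,

$$W(g+h)-W(g)\le\int S\,d\pi'+\int\big(|y-g-h|-|y-g|\big)\,d\pi'. \tag{9}$$

The last integrand is at most $|h|$. Where $|y-g|\ge\delta>0$, concavity of the square root also gives

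$$|y-g-h|-|y-g|\le-u\cdot h+\frac{|h|^2}{2\delta}. \tag{10}$$

Call $(B,Y)$ a *separated pair* if $B$ is an open ball with closure in $U$, and $Y\subseteq\bar P_r$ is a Borel set at distance $\delta>0$ from $g(B)$. On such a pair, $u$ is Lipschitz in both variables. There is a countable family of separated pairs for which

$$w(z)=\sup\{\pi_z(Y):z\in B\}. \tag{11}$$

Indeed, take rational balls $B$ and the sets $Y=\{y\in\bar P_r:\operatorname{dist}(y,g(B))\ge1/j\}$.

**Lemma 2.** *Let $(B,Y)$ be separated. Suppose $\pi_z(Y)>0$ on a set $A_0\subseteq B$ with $\gamma(A_0)>0$. Then there are a compact $A\subseteq A_0$ with $\gamma(A)>0$ and $M<\infty$ such that*

$$z,z'\in A,\quad y\in Y,\quad S(z,y)=0\quad\Longrightarrow\quad S(z',y)\le M|z-z'|^2.$$

*Proof.* For $y\in Y$, put $\Phi_y(z)=F(y)-|y-g(z)|$. These functions and their first two derivatives are bounded on $B$ by a common constant $C$. Hence $\Phi=\sup_{y\in Y}\Phi_y$ is bounded and Lipschitz, and $\Phi+C|z|^2/2$ is convex.

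Alexandrov's theorem states that a convex function has a second-order Taylor expansion at almost every point (Evans & Gariepy, 1992). Since $\Phi$ is bounded, for almost every $z\in B$ there are thus a vector $\xi$ and an integer $j$ with

$$\Phi(z')\le\Phi(z)+\xi\cdot(z'-z)+j|z'-z|^2\qquad\text{for all }z'\in B.$$

For fixed $j$, the set of such $z$ is relatively closed. Choose a compact $A\subseteq A_0$ of positive measure on which a single $j$ works.

We have $\Phi\le F\circ g$ on $B$. Equality holds on $A$, because each point of $A$ has zero slack with some point of $Y$. If $z\in A$ and $S(z,y)=0$, then $\Phi_y$ touches $\Phi$ from below at $z$, so $\nabla\Phi_y(z)=\xi$. For $z'\in A$ we conclude that

$$S(z',y)=\Phi(z')-\Phi_y(z')\le(j+C)|z'-z|^2.\qquad∎$$

Below, $Q=(0,1)^m$ and $Q_\ell=z_0+\ell Q$. If $z_0$ is a Lebesgue point of an integrable function $q$, then for each fixed box $K\subseteq Q$,

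$$\int_{z_0+\ell K}q\,dz=\big(q(z_0)|K|+o(1)\big)\ell^m.$$

### C.2 Proof of part (a)

Suppose $w>0$ on a set of positive measure. By (11) and a finite subdivision of $Y$, there are a separated pair with $\pi(B\times Y)>0$ and a point $y_1\in Y$ such that $|u(z,y)-u(z,y_1)|\le1/4$ on $B\times Y$.

Put $\rho_1(z)=\rho(z)\pi_z(Y)$. Choose a Lebesgue point $z_0\in B$ of both $\rho$ and $\rho_1$, with $\rho_1(z_0)>0$. Take an open box $K\subset Q$ with $|K|<\rho_1(z_0)/\rho(z_0)$, and a nonzero $b\in C_c^\infty(K;[0,1])$. With $s<s'<1$, set

$$h(z)=\varepsilon\,b\Big(\frac{z-z_0}\ell\Big)u(z_0,y_1),\qquad\varepsilon=\ell^{s'}.$$

Then $\|h\|_{C^s}=O(\ell^{s'-s})\to0$ as $\ell\to0$.

Consider the restriction of $\pi$ to $z\in Q_\ell$. For small $\ell$, its second marginal gives more mass to $Y$ than its first marginal gives to $z_0+\ell K$. Recouple these marginals so that all of $z_0+\ell K$ is sent into $Y$, and call the resulting full coupling $\pi'$.

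The functions $S(\cdot,y)$ are uniformly Lipschitz on $B$, and each recoupled target had zero slack somewhere in $Q_\ell$. So $\int S\,d\pi'=O(\ell^{m+1})$. By (10), the second term of (9) is at most $-c\,\varepsilon\ell^m$ for some $c>0$ and all small $\ell$. Since $\ell=o(\varepsilon)$, the sum is negative, a contradiction.

Thus $w=0$ almost everywhere. Hence $W(g)=0$ and $P_g=P_r$. ∎

### C.3 Proof of part (b)

(i) *Localization.* Suppose $w>1/2$ on a set of positive measure. By (11), there are a separated pair and $p>1/2$ such that $\pi_z(Y)\ge p$ on a subset of $B$ of positive measure. Take $A$ and $M$ from Lemma 2, and fix $\kappa\in(0,1)$ with $2(1-\kappa)^2p>1$.

Partition $Y$ into finitely many Borel sets $Y_j$, with points $y_j\in Y_j$, so that $|u(z,y)-u(z,y_j)|\le\kappa$ on $B\times Y_j$. Put

$$\rho_j(z)=\mathbf 1_A(z)\rho(z)\pi_z(Y_j),\qquad\bar\rho=\sum_j\rho_j.$$

Choose a Lebesgue point $z_0\in A$ of $\rho$ and of all the $\rho_j$. Then $\bar\rho(z_0)\ge p\rho(z_0)>0$.

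(ii) *The perturbation.* Choose disjoint compact boxes $K_j\subset Q$ of volumes $(1-\kappa)\rho_j(z_0)/\bar\rho(z_0)$, omitting the indices where this is zero. Choose $H\in C_c^\infty(Q;\mathbb R^n)$ with $|H|\le1$ and $H=u(z_0,y_j)$ on $K_j$. With $s<s'<2$, set

$$h(z)=\varepsilon H\Big(\frac{z-z_0}\ell\Big),\qquad\varepsilon=\ell^{s'}.$$

Again $\|h\|_{C^s}\to0$.

(iii) *Sorting the distant targets.* Let $\theta$ be the restriction of $\pi$ to $(A\cap Q_\ell)\times Y$. Its first marginal gives $z_0+\ell K_j$ the mass $((1-\kappa)\rho_j(z_0)+o(1))\ell^m$. Its second marginal gives $Y_j$ the mass $(\rho_j(z_0)+o(1))\ell^m$.

For small $\ell$, there is therefore a coupling $\theta'$ of the same marginals that sends each $z_0+\ell K_j$ into $Y_j$. Call these pairs *sorted*. Their total mass is $((1-\kappa)\bar\rho(z_0)+o(1))\ell^m$. Set $\pi'=\pi-\theta+\theta'$.

(iv) *The change in cost.* For $\theta'$-almost every $(z',y)$, we have $z'\in A\cap Q_\ell$, and $y$ has zero slack with some point of $A\cap Q_\ell$. Lemma 2 gives $S(z',y)\le Mm\ell^2$. Hence $\int S\,d\pi'=O(\ell^{m+2})$.

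The second integrand of (9) vanishes outside $Q_\ell$ and is at most $\varepsilon$ inside. By (10), it is at most $-(1-2\kappa)\varepsilon$ on sorted pairs once $\ell$ is small. Therefore

$$W(g+h)-W(g)\le\varepsilon\ell^m\big[\rho(z_0)-2(1-\kappa)^2\bar\rho(z_0)+o(1)\big]+O(\ell^{m+2}).$$

The bracket has a negative limit and $\ell^2=o(\varepsilon)$, which is a contradiction.

(v) *Conclusion.* We have shown $w\le1/2$ almost everywhere. The part of $\pi$ on $\{y=g(z)\}$ has second marginal $g_\#((1-w)\gamma)$. So

$$\beta(f^*)P_r=\nu\ge\tfrac12\,g_\#\gamma=\tfrac12\,\alpha(f^*)P_g.$$

Since $\gamma$ and $\nu$ have equal mass, this implies $\nu(\mathbb R^n\setminus\bar P_g)\le\nu(\bar P_g)$. Thus $\operatorname{drop}(g)\le\Lambda(1-\operatorname{drop}(g))$. ∎

### C.4 Proof of part (c)

(i) *The first-order condition.* Suppose $\bar P_g\not\subseteq\bar P_r$. Then there is a ball $B$ with $\gamma(B)>0$ such that $(B,\bar P_r)$ is separated. Apply (9) and (10) with $\pi'=\pi$ and perturbations $\pm\varepsilon h$, where $h\in C_c^\infty(B;\mathbb R^n)$. Letting $\varepsilon\to0$, local minimality gives

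$$\int u(z,y)\,\pi_z(dy)=0\qquad\text{for }\gamma\text{-almost every }z\in B. \tag{12}$$

A random unit vector with mean zero has a coordinate that takes both signs. Hence there are a coordinate vector $e\in\mathbb R^n$, a constant $c>0$, and a subset of $B$ of positive measure on which $v=u\cdot e$ satisfies

$$\rho(z)\ge c,\qquad\pi_z\{v(z,\cdot)\ge c\}\ge c,\qquad\pi_z\{v(z,\cdot)\le-c\}\ge c. \tag{13}$$

Apply Lemma 2 to this set to obtain $A$ and $M$. Let $C_v$ be a common Lipschitz constant of the functions $v(\cdot,y)$ on $B$.

(ii) *The perturbation.* Choose a density point $z_0$ of $A$ that is a Lebesgue point of $\rho$. Fix $b_0\in C_c^\infty(Q;[0,1])$ with $b_0(z)=z_1$ on $K=[1/4,3/4]^m$. Put

$$b(z)=b_0\Big(\frac{z-z_0}\ell\Big),\qquad E=A\cap(z_0+\ell K),\qquad h=\varepsilon\,b\,e.$$

There is a constant $C_1$ such that $|E|>0$ and $\gamma(Q_\ell)\le C_1|E|$ for all small $\ell$. Fix such an $\ell$, small enough that $Q_\ell\subset B$ and

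$$2c^2\Big(M+C_v-\frac c\ell\Big)+\frac{C_1}{2\delta}<0. \tag{14}$$

(iii) *The exchange.* Write $z'=z+(\varepsilon,0,\dots,0)$ and $D=\{z\in E:z'\in E\}$. By continuity of translations in $L^1$, $|D|\to|E|$ as $\varepsilon\to0$.

For $z\in D$, draw $y^+$ from $\pi_z$ conditioned on $v(z,\cdot)\ge c$, and draw $y^-$ from $\pi_{z'}$ conditioned on $v(z',\cdot)\le-c$. With weight $c^2\,dz$, replace the pairs $(z,y^+),(z',y^-)$ by $(z',y^+),(z,y^-)$.

By (13), the two removed measures are dominated by the restrictions of $\pi$ to the disjoint sets $\{v\ge c\}$ and $\{v\le-c\}$. The result $\pi'$ is therefore a coupling of $\gamma$ and $\nu$. Lemma 2 gives

$$\int S\,d\pi'\le2c^2|D|M\varepsilon^2.$$

Each exchange increases the sum of the two values of $bv$ by at least

$$\big(b(z')-b(z)\big)\big(v(z,y^+)-v(z',y^-)\big)-2C_v\varepsilon\ge2\varepsilon\Big(\frac c\ell-C_v\Big).$$

Also $\int bv\,d\pi=0$ by (12). Substituting into (9) and (10) gives

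$$W(g+h)-W(g)\le\varepsilon^2\Big[2c^2|D|\Big(M+C_v-\frac c\ell\Big)+\frac{C_1|E|}{2\delta}\Big].$$

By (14), this is negative for all small $\varepsilon$. Since $b$ is a fixed smooth function, $\|h\|_{C^s}\to0$ for every $s$. This contradiction completes the proof. ∎

## Appendix D: Proof of Theorem 3

We keep the notation of Appendix C. By Theorem 2(c), $g(z)\in\bar P_r$ almost surely. Since $\bar P_r$ has zero $m$-dimensional measure, the area formula shows that $\operatorname{rank}Dg<m$ almost surely.

Suppose $w>0$ on a set of positive measure. By the constant rank theorem, there is a ball $B\subset U$ with $\int_Bw\,d\gamma>0$ that has $C^2$ coordinates $(\xi,\tau)\in\mathbb R^{m-1}\times\mathbb R$ in which $g$ depends only on $\xi$.

Under the normalized measure $\gamma|_B$, the conditional law of $\tau$ given $\xi$ has a density. Its distribution function, evaluated at $\tau$, is thus a uniform variable independent of $\xi$. Use this variable to sample from the conditional law of $y$ given $\xi$ under $\pi|_{B\times\mathbb R^n}$. This yields a Borel map $T:B\to\mathbb R^n$ such that $(\xi,T(z))$ has the same law as $(\xi,y)$.

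Replace $\pi$ over $B$ by the coupling on the graph of $T$, and call the result $\pi'$. The marginals are unchanged. The slack is still zero, because $S$ depends on $z$ only through $\xi$. By (9) and dominated convergence, every $h\in C_c^\infty(B;\mathbb R^n)$ satisfies

$$\limsup_{\varepsilon\downarrow0}\frac{W(g+\varepsilon h)-W(g)}\varepsilon\le\int_{\{T=g\}}|h|\,d\gamma-\int_{\{T\ne g\}}u(z,T(z))\cdot h\,d\gamma.$$

The right side is continuous in $h\in L^1(\gamma|_B)$. At $h=u(z,T(z))\mathbf 1_{\{T\ne g\}}$ it equals $-\int_Bw\,d\gamma<0$. It is therefore negative for some $h\in C_c^\infty(B;\mathbb R^n)$, contradicting local minimality. Hence $w=0$ almost everywhere, and $P_g=P_r$. ∎
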